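\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=1.05in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\rg}{\operatorname{rg}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\mn}[1]{\lVert #1\rVert_{\mathrm{mult}}}
\newcommand{\dA}{\delta^{\mathrm A}}

\title[A stable digital-line Radon transform]{A fast digital-line Radon transform\\ with an optimally stable explicit inverse}
\author{Claude}
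\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The approximate discrete Radon transform (ADRT) sums an $N\times N$ image over
digital lines in $4N$ directions with $\cO(N^2\log N)$ additions.  In
computations its smallest singular value falls well short of the order $\sqrt N$
seen for straight lines, and the loss has been attributed to integer sampling.
We show that it can be removed by changing the lines.  For every $N=2^n$ we
construct monotone, integer-sampled lines in $4N$ directions, with deviation
$\cO(\log N)$ from straight lines, whose transform takes $\cO(N^2\log N)$
additions and has smallest singular value of order $\sqrt N$.  The transform has
a direct, exact left inverse of cost $\cO(N^2\log N)$, whose noise amplification
is within a constant factor of the least possible for any such system of lines.
For each fixed $\gamma>0$ the lines can be chosen so that, in addition, the
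Moore--Penrose inverse is applied to accuracy $\varepsilon$ in
$\cO(N^{2+\gamma}\log\varepsilon^{-1})$ operations.  The proof rests on an exact
orthogonality relation for hierarchical digital lines.  The constants are large,
and the conditioning of the unmodified ADRT is not settled here.
\end{abstract}
\maketitle

\section{Introduction}

The ADRT \cite{Gotz96,Brady98} replaces the line integrals of an $N\times N$
image, $N=2^n$, by sums over \emph{digital lines}.  These lines are monotone,
have one pixel in each column, do not wrap around, come in $N$ slopes per
quadrant, and stay within $\cO(\log N)$ of straight lines \cite{SK23}; all
logarithms are to base two.  The sums are computed together with
$\cO(N^2\log N)$ additions.  Since measured or processed data do not lie in the
range of the transform $R$, one wants a left inverse $L$, $LR=\Id$, that is fast
and has small norm.  Each pixel lies on $4N$ lines, and this sets a limit:
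\begin{equation}\label{eq:limit}
\sigma_{\min}(R)\le2\sqrt N,\qquad \|L\|\ge\frac1{2\sqrt N}.
\end{equation}
We show that the limit is attained, up to a constant factor, by a transform that
has all the features just listed, and by an inverse whose cost has the same
order as that of the transform.

\subsubsection*{Relation to earlier work.}
Press \cite{Press06} inverted the ADRT by a multigrid iteration whose convergence
was observed numerically.  Rim \cite{Rim20} found an exact inverse of cost
$\cO(N^2\log N)$ that uses one quadrant.  Li, Ren and Rim \cite{LRR} described
the range of a quadrant, and Li, Otness, Ren and Rim \cite{LORR} built an exact
inverse from spectral decompositions of the levels.  Both exact inverses are
unstable off the range.

Our starting point is \cite{Rim26}.  That paper proposes to look for
\emph{oblique} inverses, that is, exact left inverses whose noise amplification
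is comparable to that of the Moore--Penrose inverse.  It constructs a family of
them, with a cost given as $\cO(N^{5/2}\log^{3/2}N/\sigma_{\min})$.  Their noise
amplification and $\sigma_{\min}$ are measured there, not bounded.  For
$N\le256$, $\sigma_{\min}$ grows like $N^{1/4}$ or more slowly, against about
$\sqrt{2N}$ for interpolated straight lines.  Bresenham lines give similar
numbers, and \cite{Rim26} ascribes the loss to an aliasing mechanism common to
all transforms along integer-sampled lines.  Theorem~\ref{thm:main} below shows
that integer sampling does not force the loss, even when the number of
directions, and the order of the cost, are those of the ADRT.

\subsubsection*{Other discretizations.}
It is asked in \cite[\S1]{Rim26} which discrete Radon transforms have an
explicit inverse that is both fast and stable off the range.  The finite Radon
transform \cite{Matus93} has one, but its lines wrap around.  The pseudo-polar
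transform has a fast direct inverse \cite{Averbuch08,Averbuch16}, but it uses
trigonometric interpolation in place of sums of pixels.  Brady's refinement of
the ADRT and its extension by Kazimirov and Nikolaev \cite{Brady98,KN25} achieve
bounded deviation with $\cO(N^2\log^3N)$ additions; those results concern
accuracy and not inversion.  To our knowledge, no transform along non-wrapping
digital lines with $\cO(N^2)$ data and nearly linear cost has been shown to
satisfy $\sigma_{\min}\ge c\sqrt N$.

Our construction puts the staircase of a digital line to use.  Exchanging a
rising step with an adjacent flat step moves one pixel, and changes the line sum
by a vertical difference of the image.  We make such exchanges along the lines
according to a Walsh pattern in which each digit of the column is paired with
the digit of the slope belonging to the \emph{next} level of the hierarchy.
Because of this delay, the differences of neighbouring line sums form an exactly
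orthogonal transform of the vertical differences of the image.  Longer exchanges
reach the frequencies down to $1/\log N$.  Below that the lines are straight
enough for the Fourier slice theorem.

Several ingredients are familiar.  Butterflies made of signs and delays are
orthogonal at every frequency, as in Golay's complementary sequences
\cite{Golay61}.  Reading Hadamard coefficients from complementary $0$--$1$ masks
is standard in multiplexed optics \cite{HarwitSloane}.  Fourier coefficients are
recovered from the outside inwards in \cite{Averbuch08}, and our treatment of the
lowest frequencies is the classical direct Fourier method \cite{Natterer}.  The
new points are the orthogonality relation along hierarchical digital lines
(Lemma~\ref{lem:orth}) and its realization by monotone lines with no added
directions.

For every $N=2^n\ge2$ the resulting transform $R$ has the following properties.
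\begin{enumerate}
\item[(i)] It has $N$ slopes per quadrant, and its lines are monotone with
deviation $\cO(\log N)$.  Both $R$ and $R^\top$ take $\cO(N^2\log N)$ additions
(Theorem~\ref{thm:cost}).
\item[(ii)] $\sigma_{\min}(R)\ge c\sqrt N$, and $R$ has an explicit left inverse
$L$ of cost $\cO(N^2\log N)$ with $\|L\|\le C/\sqrt N$
(Theorem~\ref{thm:main}).  The order of $\|L\|$ cannot be improved, nor can the
order of the number of additions in (i) for a transform this stable
(Proposition~\ref{prop:limits}).
\item[(iii)] From exact straight-line integrals of a Lipschitz function
supported in the square, $L$ recovers the samples of the function with
root-mean-square error $\cO(N^{-1/2}\log N)$ (Corollary~\ref{cor:conv}).
\item[(iv)] For each fixed $\gamma>0$ the parameters can be chosen so that
(i)--(iii) hold with constants depending on $\gamma$, and the Moore--Penrose
inverse and the orthogonal projection onto the range are applied to accuracy
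$\varepsilon$ in $\cO(N^{2+\gamma}\log\varepsilon^{-1})$ operations
(Theorem~\ref{thm:mp}).
\end{enumerate}
A simpler variant moves each line of the ADRT by a bounded number of rows and
has $\sigma_{\min}\ge c\sqrt N/\log N$ (Corollary~\ref{cor:adrt}).

\subsubsection*{Notes on terminology.}
We call $L$ \emph{explicit} because it is a fixed composition of butterflies,
FFTs and one sparse triangular substitution, with coefficients in closed form.
It involves no iteration and no tolerance.  Costs are counts of exact arithmetic
operations.  The lines in (i)--(iii) are given by formulas.  For (iv) we need a
table, of size depending only on $\gamma$, whose existence is proved by a random
choice.

\subsubsection*{Press's conjecture.}
In the form recorded in \cite{LRR,Rim26}, the conjecture asks for an inverse of
the ADRT of cost $\cO(N^2\log^qN\log\varepsilon^{-1})$ with $2\le q\le3$.  For
the modified lines and oblique inverses, (ii) gives $q=1$, with no dependence on
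$\varepsilon$.  For the Moore--Penrose inverse, (iv) misses a polylogarithmic
bound by an arbitrarily small power of $N$.  We prove no stability bound for the
original lines.

Section~\ref{sec:prelim} fixes the notation.  Section~\ref{sec:base} proves the
orthogonality relation, and Section~\ref{sec:switch} defines the lines.
Section~\ref{sec:oblique} constructs the oblique inverse,
Section~\ref{sec:mp} treats the Moore--Penrose inverse, and
Section~\ref{sec:disc} discusses what remains open.

\section{Notation and preliminaries}\label{sec:prelim}

We write $[k]=\{0,\dots,k-1\}$, and $\{y\}$ for the fractional part of $y$.  An
image has entries $x(i,t)$, with row $i\in[N]$ and column $t\in[N]$, and is
extended by zero to $\ZZ^2$.  Unmarked norms are Euclidean norms and the
corresponding operator norms.

\subsection{Line systems and their transforms}
An integer-valued function on an interval of $\ZZ$ is \emph{monotone} if its
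increments lie in $\{0,1\}$.  A \emph{line system} is a family of monotone
functions $\delta_s:[N]\to\ZZ$, $s\in[N]$.  Its \emph{deviation} is
$\max_{s,t}|\delta_s(t)-st/N|$.  With the quadrant maps
\[
T_1x=x,\qquad (T_2x)(i,t)=x(i,N-1-t),\qquad (T_3x)(i,t)=x(t,i),\qquad T_4=T_2T_3,
\]
its transform is
\begin{equation}\label{eq:R}
(Rx)_q(h,s):=\sum_{t\in[N]}(T_qx)\big(h+\delta_s(t),t\big),\qquad q=1,\dots,4 .
\end{equation}
For each $s$, the offsets $h$ for which the line meets the square form an
interval of fewer than $2N$ integers.  Data $b=(b_q(h,s))$ are indexed by these
offsets and extended by zero.

The ADRT is the system $\dA$ defined as follows \cite[Cor.~2.9]{LRR}.  One has
$\dA_s(0)=0$, and if $t$ is an odd multiple of $2^i$, then $\dA_s(t)-\dA_s(t-1)$
is the $(i+1)$st binary digit of $s/N$.  Since $\dA_s(N-1-t)=s-\dA_s(t)$,
reflecting the columns produces the same lines as reflecting the rows.  So
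\eqref{eq:R} is then the full ADRT of \cite{Rim26}, up to the order of the data.

For an offset frequency $|\omega|\le\pi$ we put $z=e^{\ii\omega}$, and
$z^y:=e^{\ii\omega y}$ for real $y$.  Then
\begin{equation}\label{eq:slice}
\sum_h(Rx)_1(h,s)\,z^{-h}=\sum_{t\in[N]}z^{\delta_s(t)}v_\omega(t),\qquad
v_\omega(t):=\sum_hx(h,t)\,z^{-h}.
\end{equation}

\subsection{Limits on stability and cost}
\begin{proposition}\label{prop:limits}
Let $R$ be the transform of any line system.
\begin{enumerate}
\item[(i)] $\sigma_{\min}(R)\le2\sqrt N$, and every row of every left inverse of
$R$ has norm at least $1/(2\sqrt N)$.
\item[(ii)] If $R$ is injective, any linear algorithm that computes $R$ by
additions and subtractions uses at least $N^2(\log\sigma_{\min}(R)-4)$ of them.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Each column of $R$ has $4N$ entries equal to one and the others zero.  Its
inner product with the corresponding row of a left inverse is $1$.

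(ii) $R$ has at most $8N^2$ rows, hence at most $2^{8N^2}$ maximal minors.  By
the Cauchy--Binet formula one of them, $\Delta$, satisfies
$\Delta^2\ge2^{-8N^2}\sigma_{\min}(R)^{2N^2}$.  By Morgenstern's theorem
\cite{Morgenstern73}, a matrix with a minor $\Delta$ needs at least
$\log|\Delta|$ additions and subtractions.
\end{proof}

\subsection{Entrywise multipliers}
For a kernel $M(a,t)$, let $\mn M$ be the infimum of
$\sum_j\|f_j\|_\infty\|g_j\|_\infty$ over all representations
$M(a,t)=\sum_jf_j(a)g_j(t)$.  The row index $a$ may be continuous.  Writing
$\circ$ for the entrywise product, we have directly from the definition
\begin{equation}\label{eq:mult}
\|M\circ A\|\le\mn M\|A\|,\qquad \mn{M\circ M'}\le\mn M\mn{M'},\qquad
\mn{z^{M}-1}\le e^{|\omega|\mn M}-1 .
\end{equation}
Here $z^M$ is taken entrywise, and the last bound follows from the power series.

\section{The base lines in the offset-Fourier domain}\label{sec:base}

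\subsection{Hierarchical lines of radix $r$}
Fix a power of two $r\ge8$ and a \emph{table}: monotone functions
$\pi_a:[r]\to\ZZ$, $a\in[r]$, with $\pi_a(0)=0$ and $\pi_a(r-1)=a$.  Write
\[
N=Kr^m,\qquad 16\le K<16r .
\]
We assume $m\ge5$.  For the finitely many smaller $N\ge2$ we use the ADRT, which
is injective \cite{Rim20} and so satisfies all our bounds with suitable
constants.  Constants $c,C$, and those implied by $\cO$, depend only on $r$,
unless they are called absolute.

Slopes $u\in[r^m]$ are expanded from the leading digit and columns $t\ge0$ from
the last one:
\[
u/r^m=\sum_{i\in[m]}u_ir^{-i-1},\qquad t=\sum_{i\ge0}t_ir^i,\qquad u_i,t_i\in[r].
\]
The \emph{base lines} are
\begin{equation}\label{eq:beta}
\beta_u(t):=\sum_{i\in[m]}\Big(\pi_{u_i}(t_i)+u_i\big\lfloor t/r^{i+1}\big\rfloor\Big),\qquad t\ge0 .
\end{equation}

\begin{lemma}[Base lines]\label{lem:base}
\mbox{}
\begin{enumerate}
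\item[(i)] $\beta_u$ is monotone.
\item[(ii)] Let $B=r^k$ with $k\le m$.  If $B\mid t'$ and $\tau\in[B]$, then
$\beta_u(t'+\tau)=\beta_u(t')+\beta_u(\tau)$.  The value $\beta_u(\tau)$ depends
on $u$ only through $u_0,\dots,u_{k-1}$, and $\beta_u(B-1)=\lfloor Bu/r^m\rfloor$.
\item[(iii)] Let $\theta\ge0$ be an integer, and let $u=u(\sigma)$ satisfy
$|u/r^m-\sigma|\le r^{-m}$.  Then the kernel
$e(\sigma,t)=\beta_u(t+\theta)-\sigma t$, $t\in[N]$, satisfies
$\sup|e|\le\mn e\le r^2m+K+\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The $i$th summand of \eqref{eq:beta} is a function of $\lfloor t/r^i\rfloor$,
so it can change between $t-1$ and $t$ only if $r^i\mid t$.  If also
$r^{i+1}\mid t$, the change is $-u_i+u_i=0$.  Hence at most one summand changes,
and it changes by an increment of $\pi_{u_i}$.

(ii) Each summand is additive in $t'$ and $\tau$, because $\pi_a(0)=0$.  The
summands with $i\ge k$ vanish at $\tau$.  At $\tau=B-1$, the summand with $i<k$
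equals $u_ir^{k-i-1}$.

(iii) Put $e_i(a,t)=\pi_a(t_i)-a\{t/r^{i+1}\}$, so that $|e_i|\le r$.  Then
\[
e(\sigma,t)=\sum_{i\in[m]}\sum_{a\in[r]}\mathbf 1_{u_i=a}\,e_i(a,t+\theta)
+(u/r^m-\sigma)\,t+\theta u/r^m ,
\]
and every term is a function of $\sigma$ times a function of $t$.
\end{proof}

\subsection{The orthogonality relation}
A \emph{segment} is a set of columns $I_g=gr^{m-1}+[r^{m-1}]$, $g\ge0$.  A
\emph{sector of order $k$}, $0\le k\le m-1$, is the set of all $u\in[r^m]$ with
prescribed digits $u_0,\dots,u_k$.  Let $\langle a,a'\rangle$ be the inner
product of the binary expansions of $a,a'\in[r]$, and define
\begin{equation}\label{eq:chi}
\chi_u(t):=\sum_{i=0}^{m-2}\langle t_i,u_{i+1}\rangle\pmod 2 .
\end{equation}
Note that \eqref{eq:chi} pairs $t_i$ with $u_{i+1}$, whereas the table in
\eqref{eq:beta} pairs it with $u_i$.

\begin{lemma}[Orthogonality]\label{lem:orth}
Let $U$ be a sector of order $k$, let $I$ be a segment, and put $B=r^k$ and
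$J=r^{m-k-1}$.  For every $\omega$, the $J\times J$ matrix
\[
W_\omega(u,t)=(-1)^{\chi_u(t)}z^{\beta_u(t)},\qquad u\in U,\quad t\in I\cap B\ZZ,
\]
satisfies $W_\omega^*W_\omega=J\,\Id$.  Consequently the operator
\begin{equation}\label{eq:W}
(Wf)(h,u):=\sum_{t\in I\cap B\ZZ}(-1)^{\chi_u(t)}f\big(h+\beta_u(t),t\big),\qquad h\in\ZZ,\quad u\in U,
\end{equation}
satisfies $W^\top W=J\,\Id$.
\end{lemma}
\begin{proof}
The entries are unimodular, so it suffices to show that two columns $t\ne t'$
are orthogonal.  Let $i$ be the largest index with $t_i\ne t'_i$.  Then
$k\le i\le m-2$.  The summands of \eqref{eq:beta} with index above $i$ agree at
$t$ and $t'$, so $\beta_u(t)-\beta_u(t')$ depends only on $u_0,\dots,u_i$.
Modulo $2$, $\chi_u(t)+\chi_u(t')$ equals
$\langle t_i,u_{i+1}\rangle+\langle t'_i,u_{i+1}\rangle$ plus a function of
$u_1,\dots,u_i$.  Since $i+1>k$, the digit $u_{i+1}$ is free in $U$.  The sum over
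this digit is the sum of a nontrivial character of $\ZZ_2^{\log r}$, which is
zero.  The statement on $W$ follows by Parseval's identity in $h$.
\end{proof}

\begin{remark}\label{rem:dyadic}
Take $r=8$, and let $\pi_a$ be the ADRT line of width $8$ and slope $a$.  We call
this the \emph{dyadic table}.  Comparing increments, as in the proof of
Lemma~\ref{lem:base}(i), gives $\beta_u=\dA_{Ku}$ on $[N]$.  So
Lemma~\ref{lem:orth} applies to signed sums along the lines of the ADRT itself.
\end{remark}

\section{Switched lines and their cost}\label{sec:switch}

A line sum carries no signs.  We produce the signs in \eqref{eq:W} by
subtracting the sums along two lines.

\subsection{Switches}
Let $B=r^k$ with $1\le k\le m-1$, and let $a=\beta_u(B-1)$ be the rise of
$\beta_u$ across a block of $B$ columns.  Suppose that the \emph{width} $w\ge1$
satisfies
\begin{equation}\label{eq:adm}
w\le a\le B-1-w .
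\end{equation}
Let $\varphi^0,\varphi^1:[B]\to\ZZ$ be the paths that start at $0$ and have the
words of increments
\[
1^w\,0^w\,1^{a-w}\,0^{B-1-w-a}\qquad\text{and}\qquad 0^w\,1^w\,1^{a-w}\,0^{B-1-w-a},
\]
where exponents denote repetition.  Both paths end at $a$.  If they are started
at the pixel $(h,t)$, the sum of $x$ along $\varphi^0$ minus the sum along
$\varphi^1$ is
\begin{equation}\label{eq:probe}
(P_wx)(h,t):=\sum_{\tau\in[2w]}\Big(x\big(h+\min(\tau,w),t+\tau\big)-x\big(h+\max(\tau-w,0),t+\tau\big)\Big).
\end{equation}
In particular $(P_1x)(h,t)=x(h+1,t+1)-x(h,t+1)$.

Given a shift $\theta\in[B]$ and a function $\varsigma$ with values in $\ZZ_2$,
define
\begin{equation}\label{eq:switched}
\delta(t):=\beta_u(t')+\varphi^{\varsigma(t')}(\tau),\qquad
\text{where } t+\theta=t'+\tau,\quad B\mid t',\quad \tau\in[B].
\end{equation}
This function agrees with $\beta_u(t+\theta)$ at both ends of every block.  It is
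therefore monotone, and
\begin{equation}\label{eq:near}
|\delta(t)-\beta_u(t)|\le2(B-1).
\end{equation}
The \emph{reference line} with parameters $(k,w,\theta)$ is the case
$\varsigma=\chi_u$.  The \emph{$g$th test line} is the case
$\varsigma=\chi_u+\mathbf 1_{I_g}$.  The two differ only on the blocks of $I_g$.
At offset $h$, the sum of $x$ along the reference line minus the sum along the
$g$th test line is therefore
\begin{equation}\label{eq:diff}
\sum_{t'\in I_g\cap B\ZZ}(-1)^{\chi_u(t')}\,(P_wx)\big(h+\beta_u(t'),t'-\theta\big).
\end{equation}
As $u$ runs over a sector of order $k$, this is the operator \eqref{eq:W} applied
to samples of $P_wx$.

\subsection{The line system}
Let $3\le k_*\le m-1$, and put
\[
\cW:=\{1\}\cup\{r^k/4:\ 4\le k\le k_*\},\qquad w_*:=\max\cW .
\]
For each triple $(k,\theta,g)$ with
\[
4\le k\le k_*,\qquad \theta\in\{0,\,r^k/4,\,r^k/2,\,3r^k/4\},\qquad 0\le g\le Kr,
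\]
we reserve one sector of order $k$.  In the variable $u/r^m$ such a sector is an
$r$-adic interval of length $r^{-k-1}$.  We lay these intervals end to end,
starting at $\frac14$, in order of increasing $k$; this keeps each of them
$r$-adic.  Their total length is at most
$8(Kr+1)r^{-5}\le128r^{-3}\le\frac14$.  So they are disjoint and lie in
$[\frac14,\frac12)$.

\begin{definition}[Switched system]\label{def:system}
Write $s\in[N]$ as $s=Ku+\ell$ with $\ell\in[K]$.  The line $\delta_s$ is the
restriction to $[N]$ of the following function.
\begin{enumerate}
\item[(a)] If $\ell\ge3$ and $1\le u_0\le r-2$, use the parameters
$(k,w,\theta)=(1,1,u_1)$.  Take the reference line if $\ell=3$, and the test line
with $g=(u_0-1)(K-4)+\ell-4$ if $\ell\ge4$.
\item[(b)] If $\ell\in\{1,2\}$ and $u$ lies in the sector reserved for
$(k,\theta,g)$, use the parameters $(k,r^k/4,\theta)$.  Take the reference line
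if $\ell=1$, and the $g$th test line if $\ell=2$.
\item[(c)] In all other cases, and in particular if $\ell=0$, take $\beta_u$.
\end{enumerate}
The system is \emph{standard} if $k_*$ is the least index for which $w_*\ge m$.
\end{definition}

Condition \eqref{eq:adm} holds by Lemma~\ref{lem:base}(ii): in (a) the rise is
$a=u_0$, and in (b) it satisfies $B/4\le a<B/2$.  In both cases, for fixed
$\ell$, the data $(k,w,\theta)$, $a$ and $g$ are constant on a sector of order
$k$.  The standard system exists because $m\ge5$, and it has $m\le w_*\le r^4m$.
From now on $R$ is the transform of a switched system.

\begin{theorem}\label{thm:cost}
For every radix, table and $k_*$, Definition~\ref{def:system} gives a line system
of deviation $\cO(m+w_*)$.  For the standard system this is $\cO(\log N)$.  Both
$R$ and $R^\top$ are applied with $\cO(N^2\log N)$ additions.
\end{theorem}
\begin{proof}
The deviation is bounded by \eqref{eq:near} and Lemma~\ref{lem:base}(iii) with
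$\sigma=s/N$ and $\theta=0$.

Fix a sector $U$ of order $k$ that is used in (a) or (b), together with its
parameters.  For $\varsigma\in\ZZ_2$ and multiples $t'$ of $B$ in
$I_0\cup\dots\cup I_{Kr}$, compute the block sums
\[
f^\varsigma_k(h,t',u)=\sum_{\tau\in[B]}x\big(h+\varphi^\varsigma(\tau),t'-\theta+\tau\big).
\]
They do not depend on $u\in U$, and they take $\cO(N^2)$ additions.  For
$i=k,\dots,m-2$ and multiples $t'$ of $r^{i+1}$, set
\begin{equation}\label{eq:rec}
f^\varsigma_{i+1}(h,t',u)=\sum_{j\in[r]}f_i^{\varsigma+\langle j,u_{i+1}\rangle}\big(h+\beta_u(jr^i),\,t'+jr^i,\,u\big).
\end{equation}
By Lemma~\ref{lem:base}(ii), \eqref{eq:chi} and induction,
\[
f^\varsigma_i(h,t',u)=\sum_{t''\in[r^i]\cap B\ZZ}f_k^{\varsigma+\chi_u(t'')}\big(h+\beta_u(t''),\,t'+t'',\,u\big),
\]
and this depends on $u$ only through $u_0,\dots,u_i$.  Level $i$ thus involves
$\cO(N)$ offsets, $\cO(N/r^i)$ values of $t'$ and $r^{i-k}$ strings of digits.
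It costs $\cO(N^2/B)$ additions.  Each line sum is a sum of at most $Kr+1$ values
of $f^0_{m-1}$ and $f^1_{m-1}$, one for each segment.  So the sector costs
$\cO(N^2+mN^2/B)$.

There are $\cO(1)$ sectors in use for each $k\le k_*$, so the total is
$\cO(mN^2)$.  The base lines are obtained from the same recursion with $k=0$ and
$f^0_0=f^1_0=x$, applied to the $r$ sectors of order zero.  Reversing the network
of additions computes $R^\top$ at the same order of cost.
\end{proof}

\subsection{Recovery of the local differences}
The function $P_wx$ is supported in the box $-w\le h<N$, $-2w<t<N$.  Let $X_w$ be
the set of points of this box with $w\mid t$.

\begin{proposition}\label{prop:probe}
There are linear maps $G_w$, $w\in\cW$, that use only the quadrants $1$ and $2$
and satisfy
\[
G_wRx=(P_wx)|_{X_w},\qquad \sum_{w\in\cW}\frac1w\|G_wb\|^2\le\frac CN\|b\|^2
\]
for all images $x$ and all data $b$.  Together they cost $\cO(N^2\log N)$.
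\end{proposition}
\begin{proof}
For each sector in use and each of its test lines, subtract the data of the test
line from those of the reference line and apply $J^{-1}W^\top$.  If $b=Rx$, then
by \eqref{eq:diff} and Lemma~\ref{lem:orth} the result is
$(P_wx)(\cdot,t'-\theta)$ for all $t'\in I_g\cap B\ZZ$.

For $w>1$, every shift $\theta\in\{0,w,2w,3w\}$ occurs with every $g\le Kr$.  The
columns $t'-\theta$ therefore include each multiple of $w$ in $[-3w,N]$ exactly
once.  This covers $X_w$.

For $w=1$, every shift $\theta\in[r]$ occurs with every $g<(r-2)(K-4)$, and
\[
(r-2)(K-4)\ge\tfrac9{16}Kr\ge\tfrac12Kr+1 .
\]
The columns $t'-\theta$ therefore include each integer in $[1-r,N/2]$ exactly
once.  This gives the vertical differences of $x$ in the columns $[N/2]$.  The
same procedure applied to quadrant $2$ gives them in the remaining columns.

Discarding all other values defines $G_w$.  The operator $J^{-1}W^\top$ has
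squared norm $1/J=KrB/N\le Cw/N$, and each datum enters at most $K$ differences.
This proves the inequality.  Finally, $W$ is computed by \eqref{eq:rec} with
$f_k^0=f$ and $f_k^1=-f$, followed by a shift of the offsets, and $W^\top$ by the
reversed network.  The cost is as in Theorem~\ref{thm:cost}.
\end{proof}

\begin{remark}
Dividing $G_1b$ by $z-1$ already inverts two quadrants.  This inverse has a
simple pole at $\omega=0$, to be compared with the pole of order $\log N$ found
in \cite{Rim26} for one quadrant of the ADRT.  The other widths, the other two
quadrants and the base lines serve to remove this last pole.
\end{remark}

\section{The oblique inverse}\label{sec:oblique}

In this section we use the unitary DFT of the image,
\[
\hat x(\xi)=\frac1N\sum_{h,t\in[N]}x(h,t)\,e^{-\ii(\omega h+\eta t)},\qquad
\xi=(\omega,\eta)\in\Big(\frac{2\pi}N\ZZ\cap(-\pi,\pi]\Big)^2 .
\]
We write $|\xi|=\max(|\omega|,|\eta|)$, and $\Lambda_w$ for the Fourier
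multiplier $\min(1,w|\xi|)$.  Images and data may be complex.  Since $R$ is real,
the real part of a left inverse is again a left inverse, of no larger norm.

\subsection{Nonzero frequencies}
\begin{lemma}[Triangular inversion]\label{lem:high}
There is an explicit linear map $L_0$ of cost $\cO(N^2\log N)$ such that
\[
L_0Rx=x-\bar x,\qquad \|\Lambda_{w_*}L_0\|\le C/\sqrt N,
\]
where $\bar x$ is the constant image with the same mean as $x$.
\end{lemma}
\begin{proof}
\emph{The symbol.}  Put $y=e^{\ii\eta}$ and $D_w(y)=\sum_{\tau\in[w]}y^\tau$.  The
periodization of $P_wx$ modulo $N$ has Fourier coefficients $p_w(\xi)\hat x(\xi)$,
where by \eqref{eq:probe}
\begin{equation}\label{eq:symbol}
p_w(\xi)=D_w(zy)(1-y^w)-D_w(y)\big(1-(zy)^w\big)=y\,(z-1)\,D_w(y)\,D_w(zy).
\end{equation}
Extend $G_wb$ by zero, periodize it modulo $N$, and let $Y_wb$ be $w$ times the
DFT of the result.  This function has period $2\pi/w$ in $\eta$, and
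$\|Y_wb\|\le2w\|G_wb\|$.  Since the samples lie on the columns $w\ZZ$,
\begin{equation}\label{eq:alias}
(Y_wRx)(\omega,\eta)=\sum_{-w/2<l\le w/2}p_w(\omega,\eta_l)\,\hat x(\omega,\eta_l),\qquad
\eta_l:=\eta+\frac{2\pi l}w\pmod{2\pi}.
\end{equation}

\emph{The equations.}  Let $\xi\ne0$ with $|\eta|\le|\omega|$.  Let $w=w(\omega)$
be the largest element of $\cW$ with $w|\omega|\le1$, or $w=1$ if there is none.
Consecutive elements of $\cW$ have ratio at most $r^4$.  Moreover
$|D_w(e^{\ii\phi})|\ge w\sin1$ for $|\phi|\le2/w$, and $D_1=1$.  Hence
\begin{equation}\label{eq:diag}
\min(1,w_*|\xi|)\le r^4w|\omega|,\qquad |p_w(\xi)|\ge\tfrac25\,w^2|\omega| .
\end{equation}
Put $(Yb)(\xi)=(Y_wb)(\xi)/p_w(\xi)$.  For $|\eta|>|\omega|$ make the same
definition with the transposed image and the quadrants $3$ and $4$.  Then
\eqref{eq:alias} becomes
\[
YRx=(\Id+E)\,\hat x\qquad\text{on the frequencies }\xi\ne0 .
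\]
For $|\eta|\le|\omega|$, row $\xi$ of $E$ has the entries
$p_w(\omega,\eta_l)/p_w(\xi)$ at the positions $(\omega,\eta_l)$, $l\ne0$.  The
other rows are obtained by exchanging $\omega$ and $\eta$.

\emph{The matrix $E$.}  Rows with $w=1$ vanish.  Let $w>1$, so that
$|\eta|\le|\omega|\le1/w$, and put $y_l=e^{\ii\eta_l}$.  For $l\ne0$ we have
$|\eta_l|\ge(2\pi-1)/w>|\xi|$.  So $E$ is strictly triangular when the
frequencies are ordered by $|\xi|$.  Since $y_l^w=y^w$, \eqref{eq:symbol} gives
\[
\left|\frac{p_w(\omega,\eta_l)}{p_w(\xi)}\right|
=\frac{|y-1|\,|zy-1|}{|y_l-1|\,|zy_l-1|}
\le\frac{\pi^2/2}{(2\pi|l|-1)(2\pi|l|-2)}\le\frac1{4l^2}.
\]
Each row of $E$ thus has squared norm at most
$\sum_{l\ne0}(16l^4)^{-1}<\frac17$.  The rows with $|\eta|\le|\omega|$ have
pairwise disjoint supports, and so have the rows with $|\eta|>|\omega|$.  Hence
$\|E\|^2\le\frac27$.  The same argument bounds
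$E':=\Lambda_{w_*}E\Lambda_{w_*}^{-1}$, because by triangularity its entries are
no larger in modulus than those of $E$.

\emph{The inverse.}  Let $L_0b$ be the image of mean zero whose other Fourier
coefficients are $(\Id+E)^{-1}Yb$.  Then $L_0Rx=x-\bar x$, and
\[
\|\Lambda_{w_*}L_0b\|=\|(\Id+E')^{-1}\Lambda_{w_*}Yb\|\le3\|\Lambda_{w_*}Yb\| .
\]
By \eqref{eq:diag}, $|(\Lambda_{w_*}Yb)(\xi)|\le C|(Y_wb)(\xi)|/w$.  The
frequencies with $|\eta|\le|\omega|$ and $w(\omega)=w$ lie in one period of
$Y_wb$.  Their contribution to $\|\Lambda_{w_*}Yb\|^2$ is therefore at most
$Cw^{-3}\|Y_wb\|^2\le Cw^{-1}\|G_wb\|^2$.  Summing over $w$ with
Proposition~\ref{prop:probe}, and treating $|\eta|>|\omega|$ in the same way,
proves the norm bound.

As to the cost, $Y_wb$ needs one FFT of size $N\times(N/w)$.  For each $w>1$ the
matrix $E$ has $\cO(N^2/w^2)$ rows with fewer than $w$ entries each.  The
triangular substitution thus costs $\cO(N^2)$, and one inverse FFT completes the
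computation.
\end{proof}

\subsection{Low frequencies}
We define an approximate inverse $F$ from the lines $\delta_{Ku}=\beta_u$.  Put
$\widehat{Fb}(\xi)=0$ for $|\xi|>1/m$.  Suppose that $|\xi|\le1/m$ and
$\eta=-\sigma\omega$ with $0\le\sigma\le1$, where $\sigma=0$ if $\xi=0$.  Then put
\begin{equation}\label{eq:F}
\widehat{Fb}(\xi):=\frac1N\sum_hb_1(h,Ku)\,z^{-h},\qquad u=\min\big(\lfloor\sigma r^m\rfloor,\,r^m-1\big).
\end{equation}
Each $T_q$ permutes the Fourier coefficients up to unimodular factors and
preserves $|\xi|$.  Every remaining frequency is carried into the cone just
considered by some $T_q$.  For such a frequency we fix one $q$, apply
\eqref{eq:F} to $b_q$, and remove the unimodular factor.

\begin{lemma}\label{lem:low}
The map $F$ costs $\cO(N^2\log N)$, and
\[
\|F\|\le C/\sqrt N,\qquad \|x-FRx\|\le C\|\Lambda_mx\|\quad\text{for all images }x .
\]
\end{lemma}
\begin{proof}
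The map $F$ consists of FFTs and a selection of entries.  For fixed $\omega\ne0$
the values of $\sigma$ are at least $1/N$ apart, so each $u$ occurs at most $K+1$
times.  Each slope has fewer than $2N$ offsets, so
$\sum_\omega|\sum_hb_q(h,s)z^{-h}|^2\le2N\|b_q(\cdot,s)\|^2$.  This bounds $\|F\|$.

Fix $\omega$ with $|\omega|\le1/m$.  By \eqref{eq:slice}, at the frequencies
$(\omega,\eta)$ covered by \eqref{eq:F},
\[
\widehat{FRx}(\xi)-\hat x(\xi)=\frac1N\sum_{t\in[N]}e^{-\ii\eta t}\big(z^{\beta_u(t)-\sigma t}-1\big)v_\omega(t).
\]
The matrix $(e^{-\ii\eta t})$ has norm at most $\sqrt N$.  By
Lemma~\ref{lem:base}(iii) and \eqref{eq:mult}, the factor in parentheses has
multiplier norm at most $Cm|\omega|$.  Also
$\|v_\omega\|^2=N\sum_{\eta'}|\hat x(\omega,\eta')|^2$.  The squared errors at
these frequencies therefore sum to at most
\[
Cm^2\omega^2\sum_{\eta'}|\hat x(\omega,\eta')|^2\le C\sum_{\eta'}\big|\widehat{\Lambda_mx}(\omega,\eta')\big|^2 .
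\]
Now sum over $\omega$ and over the quadrants.  At the frequencies $|\xi|>1/m$ the
coefficients of $x-FRx$ and of $\Lambda_mx$ coincide.
\end{proof}

\subsection{Stability and conditioning}
\begin{theorem}[Explicit oblique inverse]\label{thm:main}
For every radix, table and $k_*$, the map
\begin{equation}\label{eq:L}
L:=F+(\Id-FR)L_0
\end{equation}
satisfies $LR=\Id$, costs $\cO(N^2\log N)$ operations, and has norm at most
$C\max(1,m/w_*)/\sqrt N$.  In particular, for the standard system,
\[
\|L\|\le\frac C{\sqrt N},\qquad c\sqrt N\le\sigma_{\min}(R)\le2\sqrt N .
\]
\end{theorem}
\begin{proof}
Since $\Lambda_m\bar x=0$, Lemma~\ref{lem:low} gives $(\Id-FR)\bar x=0$.  Hence
\[
LRx=FRx+(\Id-FR)(x-\bar x)=x .
\]
The symbols satisfy $\Lambda_m\le\max(1,m/w_*)\Lambda_{w_*}$.  So
Lemmas~\ref{lem:high} and~\ref{lem:low} give
\[
\|L\|\le\|F\|+C\|\Lambda_mL_0\|\le C\max(1,m/w_*)/\sqrt N .
\]
Computing $Lb=L_0b+F(b-RL_0b)$ takes one application each of $L_0$, $R$ and $F$.
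Finally $\sigma_{\min}(R)\ge1/\|L\|$, and the upper bound is \eqref{eq:limit}.
\end{proof}

For the standard system, the stability ratio $\|L\|\sigma_{\min}(R)$ of
\cite{Rim26} is thus bounded.  White noise of unit variance produces an error of
variance at most $C/N$ in every pixel.  By Proposition~\ref{prop:limits}, no left
inverse of any line system gets below $1/(4N)$ in any pixel.  The map $RL$ is an
oblique projector onto $\rg(R)$ of cost $\cO(N^2\log N)$, and $b\in\rg(R)$ exactly
when $RLb=b$.

\begin{corollary}[Straight-line data]\label{cor:conv}
Let $f$ be a function on $\RR^2$ with Lipschitz constant $1$ and support in
$[0,1]^2$, and let $x(i,t)=f\big((i+\frac12)/N,(t+\frac12)/N\big)$.  Put
\[
b_1(h,s)=\int_0^Nf\Big(\frac{h+st/N}N,\frac tN\Big)\,dt ,
\]
and define $b_2,b_3,b_4$ in the same way from the reflections of $f$ that
correspond to $T_2,T_3,T_4$.  For the standard system,
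$N^{-1}\|Lb-x\|\le CN^{-1/2}\log N$.
\end{corollary}
\begin{proof}
The deviation is $\cO(\log N)$, so each column contributes $\cO(N^{-1}\log N)$ to
each entry of $b-Rx$.  Thus $\|b-Rx\|\le CN\log N$.  Now use $Lb-x=L(b-Rx)$.
\end{proof}

\begin{corollary}[A bounded perturbation of the ADRT]\label{cor:adrt}
For every $N=2^n\ge2$ there is a line system with $|\delta_s(t)-\dA_s(t)|\le80$
for all $s$ and $t$, whose transform takes $\cO(N^2\log N)$ additions and has a
left inverse of cost $\cO(N^2\log N)$ and norm $\cO(N^{-1/2}\log N)$.  The
constants are absolute.
\end{corollary}
\begin{proof}
Take $r=8$, the dyadic table and $k_*=3$, so that $w_*=1$ and $K\le64$.  By
Remark~\ref{rem:dyadic} and \eqref{eq:near}, $|\delta_{Ku+\ell}-\dA_{Ku}|\le14$.
The increments of $\dA_s$ are binary digits of $s$, so
$\dA_{Ku+\ell}-\dA_{Ku}=\dA_\ell$, and this lies in $[0,63]$.  The rest follows
from Theorems~\ref{thm:cost} and~\ref{thm:main}.
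\end{proof}

\section{The Moore--Penrose inverse}\label{sec:mp}

To solve the least-squares problem we also need an upper bound for $R$ at high
frequencies.  This is where the radix and the table matter.  Throughout the
section the system is standard.

\subsection{A table with little aliasing}
We use two known inequalities.  The first is the large sieve \cite{Montgomery78}:
if every arc of length $1/M$ in $\RR/2\pi\ZZ$ contains at most $\mu$ of the points
$\phi_a$, then the matrix $(e^{\ii\phi_at})$, $t\in[M]$, has squared norm at most
$C\mu M$.  For $\phi_a=\alpha a/p$, $a\in[M]$, with $p\in\{M-1,M\}$, one may take
$\mu=(2+|\alpha|)(1+1/|\alpha|)$.  This gives
\begin{equation}\label{eq:sieve}
\big\|(e^{\ii\alpha at/p})_{a,t\in[M]}\big\|^2\le CM\big(|\alpha|+|\alpha|^{-1}\big)
\end{equation}
with an absolute constant.  The second is the matrix Chernoff bound
\cite[Thm.~1.1]{Tropp12}.  Let $Z_a$ be independent positive semidefinite
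matrices of order $r$ with $\|Z_a\|\le\rho$, and let
$\lambda\ge2e\|\sum_a\mathbb EZ_a\|$.  Then $\|\sum_aZ_a\|\ge\lambda$ with
probability at most $r2^{-\lambda/\rho}$.

\begin{lemma}\label{lem:table}
There is an absolute constant $C_0$ such that for every $r$ some table has the
following property.  For all $|\omega|\le\pi$,
\[
z^{\pi_a(t)}=\Phi_\omega(a,t)\,z^{at/r}+H_\omega(a,t),\qquad
\mn{\Phi_\omega}\le e^\pi,\qquad \|H_\omega\|^2\le C_0|\omega|\,r\log r .
\]
\end{lemma}
\begin{proof}
All constants in this proof are absolute.  Put $p=r-1$ and
$\pi_a(t)=\lfloor at/p+\zeta_a\rfloor$, where the $\zeta_a$ are independent and
uniform on $[0,1)$.  This is a table.  The $1$-periodic function $z^{-\{y\}}$ has
Fourier coefficients $c_l$ with $|c_0|\le1$ and $|c_l|\le|\omega|/(\pi|l|)$ for
$l\ne0$.  The decomposition holds with
\[
\Phi_\omega(a,t)=c_0\,z^{\zeta_a}z^{at/(pr)},\qquad
H_\omega(a,t)=z^{at/p+\zeta_a}\big(z^{-\{at/p+\zeta_a\}}-c_0\big),
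\]
and $\mn{\Phi_\omega}\le e^\pi$ by \eqref{eq:mult}.

The rows of $H_\omega$ are independent, and its entries have modulus at most
$|\omega|$.  With $V_l=(e^{\ii(\omega+2\pi l)at/p})_{a,t\in[r]}$, Parseval's
identity gives
\[
\mathbb E\,H_\omega^*H_\omega=\sum_{l\ne0}|c_l|^2\,V_l^*V_l .
\]
By \eqref{eq:sieve} and the trivial bound, $\|V_l\|^2\le Cr\min(|l|,r)$.  So the
expectation has norm at most $C\omega^2r\log r$.  The Chernoff bound with
$\rho=\omega^2r$ shows that $\|H_\omega\|^2\le C'\omega^2r\log r$, except with
probability $r^{-5}$.  Fix a table for which this holds at all multiples of
$r^{-2}$ in $[-\pi,\pi]$.

The entries of $H_\omega$ are Lipschitz in $\omega$ with constant $Cr$.  Hence
$\|H_\omega\|\le C|\omega|\sqrt{r\log r}+C$ for all $\omega$, which suffices when
$|\omega|\ge1/r$.  When $|\omega|\le1/r$, we have
$\|H_\omega\|^2\le\omega^2r^2\le|\omega|r$.
\end{proof}

\begin{lemma}[Norm of the base lines]\label{lem:norm}
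For the table of Lemma~\ref{lem:table} and $0<|\omega|\le\pi$,
\[
\big\|(z^{\beta_u(t)})_{u,t\in[r^m]}\big\|^2\le\frac{(C_1r\log r)^m}{|\omega|}\le\frac{N^{1+\gamma_r}}{|\omega|},
\qquad \gamma_r:=\frac{\log(C_1\log r)}{\log r},
\]
where $C_1\ge1$ is an absolute constant.
\end{lemma}
\begin{proof}
For $r\times r$ matrices $A_0,\dots,A_{d-1}$ define the $r^d\times r^d$ matrix
\[
\cT[A_0,\dots,A_{d-1}](u,t)=\prod_{i<d}A_i(u_i,t_i)\prod_{i<j<d}z^{u_it_jr^{j-i-1}} .
\]
By \eqref{eq:beta}, the matrix in the lemma is $\cT[A,\dots,A]$ with $d=m$ and
$A=(z^{\pi_a(t)})$.  For $0<k<d$ one can apply $\cT[A_0,\dots,A_{d-1}]$ in three
steps.  First apply $\cT[A_0,\dots,A_{k-1}]$ in the digits of index below $k$.
Then multiply by a unimodular function of
$u_0,\dots,u_{k-1},t_k,\dots,t_{d-1}$.  Finally apply $\cT[A_k,\dots,A_{d-1}]$ in
the other digits.  The norm is therefore submultiplicative under concatenation of
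the lists.

Write $A=A'+H_\omega$ as in Lemma~\ref{lem:table}.  For a list of $d$ copies of
$A'$,
\[
\cT[A',\dots,A'](u,t)=z^{ut/r^d}\prod_{i<d}\Phi_\omega(u_i,t_i)\,z^{-(u_i/r)\{t/r^i\}} .
\]
By \eqref{eq:mult} and \eqref{eq:sieve}, its squared norm is at most
$(C_2r)^d\,\pi/|\omega|$, with $C_2$ absolute.  Now expand $\cT[A,\dots,A]$ into
$2^m$ terms by multilinearity.  A term with $j$ copies of $H_\omega$ has at most
$j+1$ runs of copies of $A'$.  Its squared norm is thus at most
\[
(C_2r)^{m-j}\Big(\frac\pi{|\omega|}\Big)^{j+1}\big(C_0|\omega|\,r\log r\big)^j\le\frac{(C_3r\log r)^m}{|\omega|},
\]
with $C_3$ absolute.  The lemma follows with $C_1=4C_3$.
\end{proof}

\subsection{Comparison with straight lines}
Let $X(\xi)=\sum_{h,t}x(h,t)e^{-\ii(\omega h+\eta t)}$ for all
$\xi\in[-\pi,\pi]^2$, and define
\[
\|x\|_\pm^2:=\frac1{2\pi}\int_{[-\pi,\pi]^2}|X(\xi)|^2\,|\xi|^{\pm1}\,d\xi .
\]

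\begin{proposition}\label{prop:equiv}
For the standard system with the table of Lemma~\ref{lem:table}, and all
images $x$,
\[
\frac{N\|x\|_-^2}{Cm^2N^{\gamma_r}}\le\|Rx\|^2\le Cm^2N^{\gamma_r}\cdot N\|x\|_-^2 .
\]
\end{proposition}
\begin{proof}
Regard $A_\omega(\sigma,t)=z^{\delta_{\lfloor N\sigma\rfloor}(t)}$ and
$S_\omega(\sigma,t)=z^{\sigma t}$ as operators from $\CC^N$ to$L^2([0,1),N\,d\sigma)$.  By Parseval's identity,
$\|S_\omega\|^2\le2\pi N/|\omega|$.  We claim that
\begin{equation}\label{eq:compare}
\|A_\omega-S_\omega\|^2\le Cm^2N^{1+\gamma_r}\qquad\text{for all }|\omega|\le\pi .
\end{equation}
Divide the slopes $s=Ku+\ell$ into classes.  One class consists of the slopes in
case (c) of Definition~\ref{def:system}.  In each other class, $\ell$ is fixed
and $u$ runs over a sector used in (a) or (b).  There are $\cO(m)$ classes, so it
suffices to prove the bound $CmN^{1+\gamma_r}$ on the rows of each.

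In a class of the second kind, with the notation of \eqref{eq:switched},
\[
z^{\delta_s(t)}=z^{\beta_u(t+\theta)}\phi(\tau)+(-1)^{\varsigma(t')}z^{\beta_u(t')}\psi(\tau),
\]
where
\[
\phi=\tfrac12\big(z^{\varphi^0}+z^{\varphi^1}\big)z^{-\beta_u},\qquad
\psi=\tfrac12\big(z^{\varphi^0}-z^{\varphi^1}\big).
\]
By Lemma~\ref{lem:base}(ii), these two functions on $[B]$ are the same for all
$u$ in the sector.  They have modulus at most $1$, and $|\phi-1|\le B|\omega|$.
Also $\theta<B\le Cm$.  The first class has the same form with $\phi=1$, $\psi=0$
and $\theta=0$.

On each of the $Kr+1$ segments, the term with $\psi$ is $\pm W_\omega$ composed
with a map of squared norm at most $B$.  By Lemma~\ref{lem:orth} this term has
squared norm at most $(Kr+1)JB\le2N$.  For the term with $\phi$ there are two
cases.
\begin{itemize}
\item Let $|\omega|\ge1/m$.  Split the range of $t+\theta$ at the multiples of
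$r^m$ into $\cO(1)$ intervals.  On each of them, by Lemma~\ref{lem:base}(ii),
$z^{\beta_u(t+\theta)}$ is a submatrix of the matrix in Lemma~\ref{lem:norm}, up
to unimodular row factors and at most $K$ repetitions of each row.  So the term
has squared norm at most $CmN^{1+\gamma_r}$, while $\|S_\omega\|^2\le2\pi mN$.
\item Let $|\omega|\le1/m$.  The term differs from $S_\omega$ by
$S_\omega\circ(z^{e}\phi-1)$, with $e$ as in Lemma~\ref{lem:base}(iii).  By
\eqref{eq:mult}, $\mn{z^e\phi-1}\le Cm|\omega|$.  So the difference has squared
norm at most $Cm^2|\omega|N\le CmN$.
\end{itemize}
This proves \eqref{eq:compare}.

Integrate $\|A_\omega v_\omega\|^2$ against $d\omega/2\pi$ and sum over the images
$T_qx$.  By \eqref{eq:slice} the result is $\|Rx\|^2$.  The same operation
applied to $(S_\omega v_\omega)(\sigma)=X(\omega,-\sigma\omega)$ gives
$N\|x\|_-^2$, because the four cones tile the square of frequencies.  The
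triangle inequality and \eqref{eq:compare} yield
\[
\Big|\,\|Rx\|-\sqrt N\|x\|_-\Big|\le CmN^{\gamma_r/2}\sqrt N\,\|x\| .
\]
To conclude, bound $\sqrt N\|x\|$ by $C\sqrt N\|x\|_-$ for the upper estimate.
For the lower estimate bound it by $C\|Rx\|$, using Theorem~\ref{thm:main}.
\end{proof}

\subsection{The polynomial and its cost}
Let $\Pi_j$ be the operator that averages over dyadic squares of side $2^j$, for
$0\le j\le n$, and let $\Pi_{n+1}=0$.  Put
\[
\Gamma:=\sum_{j=0}^n2^j(\Pi_j-\Pi_{j+1}).
\]
Then $\Gamma^{-1}$ is the same sum with coefficients $2^{-j}$, and it is applied
in $\cO(N^2)$ operations.  The next lemma is a crude form of a known multilevel
norm equivalence \cite{Oswald98}.  We include the short proof.

\begin{lemma}\label{lem:haar}
For all images $x$,
$c\,n^{-2}\langle\Gamma x,x\rangle\le\|x\|_-^2\le Cn\langle\Gamma x,x\rangle$,
with absolute constants.
\end{lemma}
\begin{proof}
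We first show that for $x\in\rg(\Pi_j-\Pi_{j+1})$,
\begin{equation}\label{eq:haar}
\|x\|_-^2\le C2^j\|x\|^2,\qquad \|x\|_+^2\le Cn2^{-j}\|x\|^2 .
\end{equation}
If $j<n$, then $x$ has mean zero on the dyadic squares of side $2^{j+1}$.  The
discrete Poincar\'e inequality gives
$|\langle x,f\rangle|\le C2^j\|x\|\,\|\nabla f\|$ for $f\in\ell^2(\ZZ^2)$.  By
duality, $\int|X|^2|\xi|^{-2}\le C4^j\|x\|^2$, and the first bound follows by the
Cauchy--Schwarz inequality.  If $j=n$, use $|X|\le N\|x\|$ for $|\xi|\le1/N$ and
Parseval's identity elsewhere.

For the second bound, note that $x$ is constant on the dyadic squares of side
$2^j$.  Translating $x$ by $h$ along an axis therefore changes it by a vector of
squared norm at most $4\min(1,h2^{-j})\|x\|^2$.  Sum this against $h^{-2}$, and
use $\sum_{h\ge1}h^{-2}|e^{\ii h\phi}-1|^2\ge|\phi|$ for $|\phi|\le\pi$.

For general $x$, \eqref{eq:haar} and the triangle inequality give
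$\|x\|_-^2\le Cn\langle\Gamma x,x\rangle$ and
$\|\Gamma x\|_+^2\le Cn^2\langle\Gamma x,x\rangle$.  The lower bound now follows
from $\langle\Gamma x,x\rangle\le\|\Gamma x\|_+\|x\|_-$.
\end{proof}

\begin{theorem}[Least squares]\label{thm:mp}
For every $\gamma>0$ there are a radix and a table for which the standard system
has the following property.  For every $N=2^n\ge2$ and $0<\varepsilon\le\frac12$,
there is a linear map $L_\varepsilon$ of cost
$\cO(N^{2+\gamma}\log\varepsilon^{-1})$ such that, for all data $b$,
\[
\|RL_\varepsilon b-RR^\dagger b\|\le\varepsilon\|b\|,\qquad
\|L_\varepsilon b-R^\dagger b\|\le\frac{C\varepsilon}{\sqrt N}\|b\| .
\]
The constants depend only on $\gamma$.
\end{theorem}
\begin{proof}
Since $\gamma_r\to0$, we can fix $r$ with $\gamma_r<\gamma$, and we take the table
of Lemma~\ref{lem:table}.  By Proposition~\ref{prop:equiv} and
Lemma~\ref{lem:haar}, the spectrum of $\Gamma^{-1}R^\top R$ lies in an interval,
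known in advance, whose endpoints have ratio $\kappa\le Cn^7N^{2\gamma_r}$.

Apply $D$ steps of the Chebyshev semi-iteration to $R^\top Rx=R^\top b$, with
preconditioner $\Gamma$ and initial value zero.  This reduces
$\|R(x-R^\dagger b)\|$, which is initially at most $\|b\|$, by the factor
$2\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^D$ \cite[\S12.3]{Saad}.  So
$D=\cO(n^{7/2}N^{\gamma_r}\log\varepsilon^{-1})$ steps give the first inequality.
Each step costs $\cO(nN^2)$ by Theorem~\ref{thm:cost}.  The second inequality
follows from the first and Theorem~\ref{thm:main}.
\end{proof}

\section{Discussion}\label{sec:disc}

The features that make the ADRT attractive are compatible with stability of the
best possible order.  With $4N$ directions, monotone non-wrapping digital lines
and logarithmic deviation, one can have a transform and an exact inverse of cost
$\cO(N^2\log N)$, with noise amplification $\cO(N^{-1/2})$.  Whatever loss the
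ADRT suffers comes from its particular lines: by Corollary~\ref{cor:adrt}, a
bounded displacement of those lines leaves at most a logarithmic loss.

The results are asymptotic.  The constants in the proofs are large, we have not
tried to reduce them, and we report no numerical experiments.  The inverse reads
the high frequencies from differences between neighbouring switched lines.  For
data produced by another model, its guarantee is $\|L\|$ times the mismatch, as
in Corollary~\ref{cor:conv}; we do not claim that it resolves the high
frequencies of such data.

Two questions remain.  The first is to determine $\sigma_{\min}$ for the
unmodified ADRT, or for Bresenham lines.  Our method does not apply to them,
because they contain no pairs of lines that realize \eqref{eq:diff}.  The second
is whether the factor $N^\gamma$ in Theorem~\ref{thm:mp} can be replaced by a
power of $\log N$.  That factor enters only through the upper bound of
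Lemma~\ref{lem:norm}.

\end{document}
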